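\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb}
\renewcommand{\IEEEQED}{\IEEEQEDopen}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{trick}[theorem]{Trick}

\newcommand{\real}{\mathbf{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\co}{\mathsf{c}}
\DeclareMathOperator{\expect}{E}

\begin{document}

\title{Beyond Random Binning: The Remainder in Separate Random Number
Generation with Finite Side Information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known one-shot bound for separate random number generation from $m$
correlated sources has a remainder of order $r^{-1/2}$, where $\log r$ is the
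entropy margin. For fixed $m$, extractors adapted to the source, and side
information with $K\ge2$ values, the best possible remainder is shown to be
$\min\{r^{-1/2},\sqrt{L}/r\}$ up to powers of $\log r$. Here $L$ is $K$ times
the product of all output sizes except the largest. Even without side
information, the order $r^{-1/2}$ is optimal until $r$ comes within a
logarithmic factor of $L$. For two sources without side information, output
sizes $M_1\le M_2$, and $r$ at least a fixed power of $M_1M_2$, the best
remainder lies between $1/(15r)$ and $13/r$. In that range, one bit of side
information raises it by a factor of order at least $\sqrt{M_1/\ln M_1}$.
\end{abstract}

\section{Introduction}

A one-shot bound of the information-spectrum approach \cite{hv,han} usually
consists of the probability of an atypical event and a remainder. In separate
random number generation, each of $m$ correlated sources is mapped to an output
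of size $M_i$. The outputs should be uniform, independent of one another, and
independent of the side information held by a tester. The atypical event is
that the conditional self-information of some group of sources exceeds its
total output length by at most $\log r$. Random binning gives a remainder of
order $r^{-1/2}$ \cite{yang} (see also \cite{yag}), and Yang, Honold, and Zhang
\cite{yhz} carried this bound to general alphabets by quantization. It asks for
a margin of $2\log(1/\epsilon)$ to reach distance $\epsilon$. Earlier results
leave open whether this margin is needed, for two reasons:

1) The extractors here may depend on the source distribution. The entropy loss
$2\log(1/\epsilon)$ proved by Radhakrishnan and Ta-Shma \cite{rt} concerns
seeded extractors that work for all sources of a given min-entropy, and the
sharp converse of Regula and Cheng \cite{rc} concerns averages over hash
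families. For one known source without side information, greedy packing already
gives the remainder $1/r$ \cite{han,hayashi}.

2) Discrepancy theory, which extends greedy packing, deals with a single
partition. For one source and $K$ values of side information, the bounds of
Spencer \cite{spencer} and of Doerr and Srivastav \cite{ds} give the remainder
$O(\sqrt K/r)$. The corresponding lower bounds \cite{cls,mm} are stated for the
worst output value, whereas statistical distance averages over all of them.
With several sources, moreover, the output distribution is multilinear in $m$
partitions, and each partition can be chosen to help the others.

This paper determines how far the remainder can be lowered, up to logarithmic
factors, when the side information takes $K\ge2$ values. Let
$M_1\le\dots\le M_m$ and $L=KM_1\cdots M_{m-1}$. The margin needed in the worst
case for distance $\epsilon\le1/4$ is
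\begin{equation}\label{eq:loss}
\log\frac1\epsilon+\min\Big\{\log\frac1\epsilon,\ \frac12\log L\Big\}
+O_m\Big(\log\log\frac1\epsilon\Big).
\end{equation}
Thus all outputs but the largest cost as much as side information of the same
size, and the largest output does not enter the margin. The case $K=1$ is partly
the same and partly different. The order $r^{-1/2}$ remains optimal for
$r\le c_mL/\ln M_{m-1}$, so two known sources with long outputs can force the
full loss $2\log(1/\epsilon)$ with no side information at all. For two sources
and $r\ge(M_1M_2)^{400}$, however, the best remainder is of order $1/r$ with
absolute constants. Hence \eqref{eq:loss} fails for $K=1$.

The following notation is used below. We write $[n]=\{1,\dots,n\}$ and
$a^+=\max\{a,0\}$, and $\log$ has base $2$. The unit vectors of $\real^n$ are
$e_1,\dots,e_n$. The norm $\|\cdot\|_1$ of a vector or matrix is the sum of the
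absolute values of its entries. For a function $f$ on a finite set,
$f(B)=\sum_{x\in B}f(x)$, and likewise in each argument of a function of two
variables. A measure and its marginals are denoted by the same letter. The
statistical distance is $\mathrm d(\mu,\nu)=\sup_C|\mu(C)-\nu(C)|$. The symbols
$c_m$ and $C_m$ denote positive constants depending only on $m$. No numerical
constant has been optimized.

\section{The Balancing Approach}\label{sec:balancing}

This section collects the rounding results that will replace random binning.
The main one is proved here, and the others in Section~\ref{sec:proofs}. We
begin with an outline of the three ideas of the paper.

\begin{trick}[Balancing one source at a time]
Once the first $i-1$ extractors are fixed, their outputs act as side
information for source $i$. Balancing against them imposes at most $L$ linear
constraints per output value. The $i$th extractor must also leave the later
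sources most of their conditional min-entropy. Theorem~\ref{th:round} meets
both demands.
\end{trick}

\begin{trick}[Counting sampled outputs]
A randomly perturbed source defeats any fixed extractors with high probability,
but a union bound over all extractors would depend on the largest output size.
We sample a few output values of the last extractor and count only their
preimages.
\end{trick}

\begin{trick}[Reserving symbols]
Without side information, the first extractor can prepare symbols of the second
source that differ essentially by one atom. Placing these symbols last cancels
most of the rounding error. This follows the idea of the absorbing method
\cite{rrs}.
\end{trick}

Let $\cX$ and $\cY$ be finite sets, and let $q$ be a probability vector on
$\cY$, uniform unless stated otherwise. For a map $\varphi:\cX\to\cY$ and a
scalar or vector function $f$ on $\cX$, put
\[
\Delta_yf:=f(\varphi^{-1}(y))-q_yf(\cX).
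\]
For $v:\cX\to\real^n$, let $\cW(v)$ be the polytope of row-stochastic matrices
$(w_{xy})$ with $\sum_x(w_{xy}-q_y)v(x)=0$ for all $y$. It contains the matrix
$w^0$ whose rows all equal $q$. Given $w\in\cW(v)$, let $J$ be the set of
positions of its entries in $(0,1)$, and let $F$ be the set of rows meeting
$J$, called fractional rows. Let $V\subseteq\real^J$ be the space of
perturbations that preserve the row sums and the equations of $\cW(v)$. Then
\begin{equation}\label{eq:dim}
|J|\ge2|F|,\qquad \dim V\ge|J|-|F|-n|\cY|.
\end{equation}
In particular, a vertex of $\cW(v)$ has at most $n|\cY|$ fractional rows, which
is the classical argument of \cite{bf,bg}. Bansal \cite{bansal} showed that such
rounding can be combined with concentration. The next theorem is a variant of
his result, proved directly in the form that we need.

\begin{theorem}\label{th:round}
Let $q$ be arbitrary, and let $v:\cX\to\real^n$ satisfy $\|v(x)\|_2\le1$. Let
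$(a_\ell,y_\ell,c_\ell)$ be finitely many tests, with $a_\ell:\cX\to[-1,1]$,
$y_\ell\in\cY$, and $c_\ell\ge0$. There is a random map $\varphi:\cX\to\cY$ such
that
\[
\expect\sum_y\|\Delta_yv\|_2^2\le2n|\cY|,\qquad
\expect\sum_\ell c_\ell\exp\Big(\frac{\Delta_{y_\ell}a_\ell}8\Big)
\le\sum_\ell c_\ell\exp\Big(\frac{q_{y_\ell}\|a_\ell\|_2^2}8\Big).
\]
\end{theorem}

\begin{IEEEproof}
Define $\Psi(w)=\sum_\ell c_\ell e^{g_\ell(w)}$, where
\[
g_\ell(w)=\frac18\sum_x\big[a_\ell(x)(w_{xy_\ell}-q_{y_\ell})
+a_\ell(x)^2w_{xy_\ell}(1-w_{xy_\ell})\big].
\]
For $\eta>0$, let $w$ minimize $\Psi(w)+\eta\sum_{x,y}w_{xy}(1-w_{xy})$ over
$\cW(v)$. The Hessian of this function in the coordinates $J$ is $G-\Lambda$,
where $G=\sum_\ell c_\ell e^{g_\ell}\nabla g_\ell\nabla g_\ell^{\mathsf T}$ and
$\Lambda$ is diagonal, with
\[
\Lambda_{jj}=2\eta+\frac14\sum_{\ell:y_\ell=y}c_\ell e^{g_\ell}a_\ell(x)^2
\quad\text{for }j=(x,y).
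\]
The derivative $\partial_jg_\ell$ vanishes unless $y_\ell=y$, and
$|\partial_jg_\ell|\le|a_\ell(x)|/4$. Hence $G_{jj}\le\Lambda_{jj}/4$, and the
positive semidefinite matrix $\Lambda^{-1/2}G\Lambda^{-1/2}$ has trace at most
$|J|/4$. By minimality, $G-\Lambda$ is positive semidefinite on $V$, so
$\Lambda^{-1/2}G\Lambda^{-1/2}$ has at least $\dim V$ eigenvalues that are at
least $1$. With \eqref{eq:dim} we get $|J|/2-n|\cY|\le|J|/4$, and therefore
$|F|\le2n|\cY|$.

Let $\eta\to0$ along a sequence on which the minimizers converge. The limit
$w\in\cW(v)$ has at most $2n|\cY|$ fractional rows and satisfies
$\Psi(w)\le\Psi(w^0)$. Draw the values $\varphi(x)$ independently from the rows
of $w$. Then $\expect\Delta_yv=0$ and
\[
\expect\sum_y\|\Delta_yv\|_2^2
=\sum_x\|v(x)\|_2^2\sum_yw_{xy}(1-w_{xy})\le2n|\cY|.
\]
Since $e^t\le1+t+t^2$ for $|t|\le1$, a Bernoulli variable $\xi$ of mean $p$
satisfies $\expect e^{a(\xi-p)/8}\le e^{a^2p(1-p)/64}$ for $|a|\le1$. Thus
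$\expect\exp(\Delta_{y_\ell}a_\ell/8)\le e^{g_\ell(w)}$, and the second
inequality follows from $\Psi(w)\le\Psi(w^0)$.
\end{IEEEproof}

The first consequence balances a vector function while keeping many other
functions almost below a cap.

\begin{corollary}\label{co:cap}
Let $v$ be as in Theorem~\ref{th:round}, and let $\lambda>0$. Let
$a_\ell:\cX\to[0,1]$ be finitely many functions with $a_\ell(\cX)\le|\cY|$, and
let $c_\ell\ge0$. There is a map $\varphi:\cX\to\cY$ such that
\[
\sum_y\|\Delta_yv\|_2\le2|\cY|\sqrt n,\qquad
\sum_{\ell,y}c_\ell\big(a_\ell(\varphi^{-1}(y))-\lambda\big)^+
\le5e^{-\lambda/8}\sum_\ell c_\ell a_\ell(\cX).
\]
\end{corollary}

The second consequence extends a partly prescribed extractor. Let
$M_1,M_2\ge2$ and $M=M_1M_2$. Consider a finite matrix
$A:\cX_1\times\cX_2\to[0,1]$ with
\begin{equation}\label{eq:A}
A(x,\cX_2)\le M_2,\qquad A(\cX_1,x')\le M_1,\qquad A(\cX_1,\cX_2)=rM.
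\end{equation}

\begin{corollary}\label{co:extend}
Assume \eqref{eq:A}, with $r\ge4M^2$. Let $H\ge32M^2\ln r$ and
$1/r\le\eta\le1$. Let $B\subseteq\cX_1$ have at most $r$ elements. For every map
$B\to[M_1]$ there are an extension $\varphi_1:\cX_1\to[M_1]$ and a probability
vector $q$ on $[M_1]$ with the following properties. First,
\begin{equation}\label{eq:rows}
\sum_i\big|A(\varphi_1^{-1}(i),\cX_2)-rM_2\big|\le2M.
\end{equation}
Second, if $A(x,x')\le(\eta/H)^2$ for all $x\notin B$, then the vector
$v(x'):=(A(\varphi_1^{-1}(i),x'))_{i\in[M_1]}$ satisfies
\begin{equation}\label{eq:shape}
v(x')=\sum_{x\in B}A(x,x')e_{\varphi_1(x)}+A(B^\co,x')q+\xi(x'),
\qquad\|\xi(x')\|_1\le\eta.
\end{equation}
\end{corollary}

Finally, two chosen coordinates can be balanced more accurately than the rest.

\begin{proposition}\label{pr:two}
Let $u:\cX\to\real^n$ with $n\ge2$, and let $g:\cX\to\real^2$. There is a map
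$\varphi:\cX\to\cY$ such that
\[
\sum_y\|\Delta_yg\|_1\le4|\cY|\max_x\|g(x)\|_1,\qquad
\sum_y\|\Delta_yu\|_1\le4n|\cY|\max_x\|u(x)\|_1.
\]
\end{proposition}

\section{Separate Random Number Generation with Finite Side Information}
\label{sec:main}

We now formulate the problem and prove the bounds. Fix integers $m,K\ge1$ and
$2\le M_1\le\dots\le M_m$. Put $M_S=\prod_{i\in S}M_i$ for $S\subseteq[m]$, and
\[
L:=KM_{[m-1]},\qquad N:=M_{m-1}\quad(N:=2\text{ if }m=1).
\]
A source is a random element $X=(X_0,\dots,X_m)$ of
$\cX_0\times\dots\times\cX_m$, where $|\cX_0|\le K$ and the other alphabets are
standard Borel. For measurable extractors $\varphi_i:\cX_i\to[M_i]$, let
\[
d(X\mid\varphi):=\mathrm d\big(P_{X_0\varphi_1(X_1)\cdots\varphi_m(X_m)},
P_{X_0}\times\mathrm U\big),\qquad d^*(X):=\inf_\varphi d(X\mid\varphi),
\]
where $\mathrm U$ is uniform on $[M_1]\times\dots\times[M_m]$. Let
$T^S(x)=1/P\{X_S=x_S\mid X_0=x_0\}\in[1,+\infty]$. For $r\ge1$, the probability
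of the atypical event is
\[
\delta_r(X):=P\{T^S(X)\le rM_S\text{ for some nonempty }S\subseteq[m]\}.
\]

\begin{theorem}[{\cite[Lemma 3.8]{yang}}]\label{th:known}
If all alphabets are finite and $r>1$, then
\[
d^*(X)\le\delta_r(X)+\frac{\sqrt{2^m-1}}2\,r^{-1/2}.
\]
\end{theorem}

For $m=2$, this is the bound extended to general alphabets in
\cite[Theorem III.2]{yhz}.

\begin{definition}
A source has \emph{margin} $r$ if $\delta_r(X)=0$. On finite alphabets, this
means that $P(x_S\mid x_0)<1/(rM_S)$ for all nonempty $S\subseteq[m]$, all
$x_S$, and all $x_0$ of positive probability. Let $D_K(r)$ be the supremum of
$d^*(X)$ over finite-alphabet sources with margin $r$ and $|\cX_0|\le K$.
\end{definition}

\begin{proposition}\label{pr:remainder}
The number $D_K(r)$ is the least $D$ such that $d^*(X)\le\delta_r(X)+D$ for all
sources on standard Borel alphabets with $|\cX_0|\le K$.
\end{proposition}

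\begin{IEEEproof}
No smaller number works, by definition. Suppose first that the alphabets are
finite. Add to each $\cX_i$, $i\in[m]$, a finite set of more than $rM_i$ new
symbols, and let $R$ be uniform on the product of these new sets. Obtain $X'$
from $X$ by replacing $(X_1,\dots,X_m)$ with an independent sample of $R$
whenever the atypical event occurs. Then $X'$ has margin $r$, $X_0'=X_0$, and
$P\{X'\ne X\}=\delta_r(X)$. Hence $d^*(X)\le\delta_r(X)+D_K(r)$.

For standard Borel alphabets we quantize as in \cite{yhz}. Take increasing
sequences of finite measurable partitions that separate points, and let
$X^{(n)}$ be the quantized sources. The conditional probability of the cell
containing $x_S$ decreases to $1/T^S(x)$, so $\delta_r(X^{(n)})\to\delta_r(X)$.
Since $d^*(X)\le d^*(X^{(n)})$, the claim follows.
\end{IEEEproof}

Thus $D_K(r)$ is the best possible remainder, and it suffices to study finite
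alphabets.

\begin{theorem}\label{th:main}
Let $r\ge1$, $\lambda=\min\{N,8\ln(2r)\}$, and $\kappa=2^{-19}/(m+1024)$.

1) For every $K\ge1$,
\[
D_K(r)\le C_m\min\Big\{\frac1{\sqrt r},\ \frac{\sqrt{L\lambda^{m-1}}}r\Big\}.
\]

2) For every $K\ge1$, if $r\le\kappa L/\ln N$, then $D_K(r)\ge2^{-32}r^{-1/2}$.

3) For every $K\ge1$, $D_K(r)\ge1/(15r)$. For every $K\ge2$,
\[
D_K(r)\ge c_m\min\Big\{\frac1{\sqrt r},\ \frac{\sqrt{L/\ln N}}r\Big\}.
\]
\end{theorem}

\begin{IEEEproof}
1) Direct part: The first bound is Theorem~\ref{th:known}, and it is trivial
for $r=1$. For the second, let $X$ have margin $r$, and delete the values of
$X_0$ that have probability zero. Let $\pi_i$ be the product of $P_{X_0}$ and
the uniform distribution on $[M_1]\times\dots\times[M_i]$. Once
$\varphi_1,\dots,\varphi_i$ are chosen, put
$Z_i=(X_0,\varphi_1(X_1),\dots,\varphi_i(X_i))$, and let $P_i$ be the law of
$(Z_i,X_{i+1},\dots,X_m)$. We construct the extractors together with
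nonnegative measures $Q_i\le P_i$ such that
\begin{equation}\label{eq:invariant}
Q_i(z,x_S)\le\frac{\lambda^i\pi_i(z)}{rM_S}
\quad\text{for all nonempty }S\subseteq\{i+1,\dots,m\}.
\end{equation}
Write $\epsilon_i=\sum_z|Q_i(z)-\pi_i(z)|$. We start with $Q_0=P_X$, so that
$\epsilon_0=0$.

Suppose that $Q_{i-1}$ is given. For $x\in\cX_i$, let
$v(x)=(Q_{i-1}(z,x)/\sqrt{\pi_{i-1}(z)})_z$. This vector has at most $L$
coordinates, and \eqref{eq:invariant} gives
\[
\|v(x)\|_2^2\le\frac{\lambda^{i-1}}{rM_i}P\{X_i=x\}
\le\frac{\lambda^{i-1}}{(rM_i)^2}.
\]
For each $\ell=(S,z,x_S)$ with $S$ a nonempty subset of $\{i+1,\dots,m\}$, put
\[
c_\ell=\frac{\lambda^{i-1}\pi_{i-1}(z)}{rM_iM_S},\qquad
a_\ell(x)=\frac{Q_{i-1}(z,x,x_S)}{c_\ell}.
\]
Applying \eqref{eq:invariant} for $Q_{i-1}$ to $S\cup\{i\}$ and to $S$, we get
$a_\ell\le1$ and $a_\ell(\cX_i)\le M_i$. Also,
$\sum_\ell c_\ell a_\ell(\cX_i)\le2^m$. Take $\varphi_i$ from
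Corollary~\ref{co:cap}, with $v$ rescaled, and let $Q'$ be the image of
$Q_{i-1}$ under $\varphi_i$. By the Cauchy--Schwarz inequality,
\[
\sum_{z,y}\Big|Q'(z,y)-\frac{Q_{i-1}(z)}{M_i}\Big|
\le\sum_y\|\Delta_yv\|_2\le\frac{2\sqrt{L\lambda^{i-1}}}r.
\]

Condition \eqref{eq:invariant} at step $i$ asks that each mass
$Q'(z,y,x_S)=c_\ell a_\ell(\varphi_i^{-1}(y))$ be at most $\lambda c_\ell$. Go
through these conditions in turn. Whenever one fails, scale the measure down on
the corresponding set until equality holds. Call the result $Q_i$. The mass
removed is at most the sum of the original excesses. If $\lambda=8\ln(2r)$,
this sum is at most $2^{m+2}/r$ by Corollary~\ref{co:cap}. If $\lambda=N$, it is
zero, because $a_\ell(\cX_i)\le N$ for $i<m$ and there are no conditions for
$i=m$. Therefore
\[
\epsilon_i\le\epsilon_{i-1}+\frac{2\sqrt{L\lambda^{i-1}}+2^{m+2}}r.
\]
Since $P_m\ge Q_m$, we have
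$d(X\mid\varphi)=\sum_z(\pi_m(z)-P_m(z))^+\le\epsilon_m$, which proves part 1).

2) Converse part for small margins: Put $s=\lfloor7r\rfloor>6r$ and
$t=\lfloor M_m/N\rfloor$, so that $M_m/2\le tN\le M_m$. Take
\[
\cX_0=[K],\qquad\cX_i=[s]\times[M_i]\quad(1\le i<m),\qquad
\cX_m=[s]\times[N]\times[t].
\]
We call $(\alpha,k)\in[s]\times[N]$ a \emph{class}. The symbols $(\alpha,k,h)$
of one class will be identical copies, a device also used in \cite{mm}. Let $u$
and $z$ range over $[M_1]\times\dots\times[M_{m-1}]$. Given signs
$\sigma(x_0,\alpha,u,k)\in\{-1,1\}$, assign the weight
$2+\sigma(x_0,\alpha,u,k)$ to the point
\[
\big(x_0,(\alpha,u_1),\dots,(\alpha,u_{m-1}),(\alpha,k,h)\big),
\]
and weight zero to all other points. Dividing by the total weight $W$ defines a
source $X$. Each $x_0$ occurs in $n_0=sM_{[m-1]}Nt$ points of the support, and
\[
n_0\ge sM_{[m]}/2,\qquad W\le3sLM_m.
\]
The weights are $1$ or $3$, so $P(x_S\mid x_0)\le6/(sM_S)$. Thus $X$ has margin
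$r$ for every choice of signs.

(a) \emph{Choice of signs.} A \emph{configuration} consists of extractors
$\varphi_1,\dots,\varphi_{m-1}$ and nonnegative integer functions
$b_1,\dots,b_{2N}$ on the classes. Let $\beta$ be the sum of all values of all
the $b_j$, and put
\[
\mathcal C_z=\{(\alpha,u,k):\varphi_i(\alpha,u_i)=z_i\text{ for all }i<m\}.
\]
A class is \emph{private to} $j$ if $b_j$ is positive on it and the other
$2N-1$ functions vanish on it. A pair $(z,j)$ with $j\in[N]$ is \emph{good} if
\begin{equation}\label{eq:good}
\sum_{\substack{(\alpha,u,k)\in\mathcal C_z\\(\alpha,k)\text{ private to }j}}
b_j(\alpha,k)\ge\frac s{384}.
\end{equation}
Let $\gamma$ be the fraction of pairs that are good. Call the configuration
\emph{admissible} if $\gamma\ge1/128$ and $\beta\le512sN$. These notions do not
involve the signs. The number of admissible configurations is at most
\[
\binom{2sN^2+512sN}{512sN}\prod_{i<m}M_i^{sM_i}
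\le\exp\big((m+1024)sN\ln N\big)\le\exp(2^{-16}LN).
\]
Here we used $\binom nk\le(en/k)^k$, $e(1+N/256)\le N^2$, and
$s\le7\kappa L/\ln N$. For each configuration, define
\[
\Gamma=\sum_{x_0,z}\sum_{j=1}^N\bigg|\sum_{(\alpha,u,k)\in\mathcal C_z}
(b_j-b_{N+j})(\alpha,k)\,\big(2+\sigma(x_0,\alpha,u,k)\big)\bigg|.
\]

Draw the signs independently and uniformly. Fix an admissible configuration,
and condition on all signs whose class is not private to any $j\in[N]$. The
term $(x_0,z,j)$ of $\Gamma$ then depends only on the signs with this $x_0$,
with $(\alpha,u,k)\in\mathcal C_z$, and with class private to $j$. Distinct
terms are therefore conditionally independent. If $(z,j)$ is good, the inner
sum has conditional variance at least $s/384$, because $b_j^2\ge b_j$. There
are at least $LN/128$ such terms. By Proposition~\ref{pr:signs},
\begin{equation}\label{eq:Gamma}
\Gamma\ge2^{-18}LN\sqrt s
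\end{equation}
except with probability at most $\exp(-2^{-15}LN)$. By the union bound, we can
fix signs for which \eqref{eq:Gamma} holds for every admissible configuration.

(b) \emph{Sampling outputs.} Suppose that
$d(X\mid\varphi)\le\epsilon:=2^{-30}s^{-1/2}$ for some $\varphi$, and let
$\hat P(x_0,z,y)$ be the joint law of $X_0$ and the outputs. Draw
$y_1,\dots,y_{2N}$ independently and uniformly from $[M_m]$, and put
\[
b_j(\alpha,k)=|\{h\in[t]:\varphi_m(\alpha,k,h)=y_j\}|.
\]
Together with $\varphi_1,\dots,\varphi_{m-1}$, this is a random configuration.
We have $\expect b_j(\alpha,k)=t/M_m\le1/N$. The inner sum in $\Gamma$ equals
$W[\hat P(x_0,z,y_j)-\hat P(x_0,z,y_{N+j})]$. Comparing both probabilities with
$P_{X_0}(x_0)/M_{[m]}$, we obtain
\begin{equation}\label{eq:means}
\expect\beta\le2sN,\qquad
\expect\Gamma\le NW\cdot\frac{4\epsilon}{M_m}\le12sLN\epsilon.
\end{equation}

Next we bound $\expect\gamma$. Let $n(z,y)$ be the number of support points,
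for one fixed $x_0$, that have output $(z,y)$. Then
$\hat P(z,y)\le3n(z,y)/n_0$. Since $\epsilon\le1/8$, at least half of the pairs
$(z,y)$ satisfy $\hat P(z,y)\ge1/(2M_{[m]})$, and hence $n(z,y)\ge s/12$. Given
$y_j$, a class on which $b_j$ is positive is private to $j$ with probability at
least $(1-1/N)^{2N}\ge1/16$. The sum in \eqref{eq:good} thus lies in
$[0,n(z,y_j)]$ and has conditional mean at least $n(z,y_j)/16$. It is therefore
at least $n(z,y_j)/32$ with conditional probability at least $1/32$. This shows
that $\expect\gamma\ge1/64$. With \eqref{eq:means},
\[
\expect\Big[\gamma-\frac\beta{512sN}-\frac\Gamma{3072sLN\epsilon}\Big]
\ge\frac1{128}.
\]
As $\gamma\le1$, some outcome is admissible and has
$\Gamma\le3072sLN\epsilon<2^{-18}LN\sqrt s$. This contradicts \eqref{eq:Gamma}.
Hence $d^*(X)\ge2^{-30}s^{-1/2}\ge2^{-32}r^{-1/2}$.

3) Converse part for all margins: Let $X_0$ be constant, and let the $X_i$ be
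independent and uniform on $n_i=\lceil r\rceil M_i+\lfloor M_i/2\rfloor$
symbols. This source has margin $r$. The number $n_1/M_1$ is at distance at
least $1/3$ from every integer. The first output alone is therefore at distance
at least $M_1/(6n_1)\ge1/(15r)$ from uniform.

Now let $K\ge2$. We claim that
\begin{equation}\label{eq:dilute}
D_K(r)\ge\frac\rho{2r}D_{K-1}(\rho)\qquad(1\le\rho\le r).
\end{equation}
Let $X'$ be a finite-alphabet source with margin $\rho$ and at most $K-1$ values
of side information. Let $R$ be the uniform distribution on new symbols used in
Proposition~\ref{pr:remainder}, and put $\theta=\rho/r$. With probability
$1/2$, let $X_0$ be a new symbol and let $X_{[m]}$ have law $R$. Otherwise, let
$X_0$ have the law of $X_0'$, and given $X_0=x_0$ let $X_{[m]}$ have law
$\theta P_{X'_{[m]}\mid X_0'=x_0}+(1-\theta)R$. The old and new symbols are
disjoint, so $X$ has margin $r$. For any $\varphi$, let $d_R$ be the distance
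between $\mathrm U$ and the image of $R$ under $\varphi$. The triangle
inequality gives
\[
d(X\mid\varphi)\ge\tfrac12d_R
+\tfrac12\big(\theta\,d(X'\mid\varphi)-(1-\theta)d_R\big)
\ge\tfrac\theta2d^*(X'),
\]
which proves \eqref{eq:dilute}.

Take $\rho=\kappa L/(2\ln N)$. If $r\le\rho$, use part 2). If $1\le\rho<r$, then
part 2) applies to $D_{K-1}(\rho)$ because $K-1\ge K/2$, and \eqref{eq:dilute}
gives $D_K(r)\ge2^{-33}\sqrt\rho/r$. If $\rho<1$, the same bound follows from
$D_K(r)\ge1/(15r)$.
\end{IEEEproof}

\begin{corollary}\label{co:loss}
Let $K\ge2$ and $0<\epsilon\le1/4$. Then
$\log\inf\{r\ge1:D_K(r)\le\epsilon\}$ is given by \eqref{eq:loss}, uniformly in
$K$ and the output sizes.
\end{corollary}

\begin{IEEEproof}
Let $f(r)=\min\{r^{-1/2},\sqrt L/r\}$. We have $N\le L$, and $x/\ln(ex)$
increases for $x\ge1$. Hence $L/\ln N\ge\min\{r,L\}/\ln(er)$, and
Theorem~\ref{th:main} gives
\[
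c_m(\ln(er))^{-1/2}\le D_K(r)/f(r)\le C_m(\ln(er))^{(m-1)/2}.
\]
The number $r_0=\min\{\epsilon^{-2},\sqrt L/\epsilon\}$ satisfies
$f(r_0)=\epsilon$, and $f(\tau r)\le f(r)/\sqrt\tau$ for $\tau\ge1$. Let $\tau$
be a sufficiently large power of $\log(1/\epsilon)$, with exponent depending
only on $m$. Then $D_K(\tau r_0)\le\epsilon$, while $D_K(r)>\epsilon$ for
$1\le r\le r_0/\tau$.
\end{IEEEproof}

Inequality \eqref{eq:dilute} spends one value of the side information. The next
theorem shows that the condition $K\ge2$ cannot be removed.

\begin{theorem}\label{th:none}
If $m=2$ and $r\ge(M_1M_2)^{400}$, then
\[
\frac1{15r}\le D_1(r)\le\frac{13}r,\qquad
D_2(r)\ge\frac cr\sqrt{\frac{M_1}{\ln M_1}},
\]
where $c>0$ is an absolute constant.
\end{theorem}

\begin{IEEEproof}
The lower bounds follow from part 3) of Theorem~\ref{th:main}. For the upper
bound, let $(X_1,X_2)$ have margin $r$. Put $M=M_1M_2$ and $A=rMP_{X_1X_2}$.
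Then $0\le A\le1$ and \eqref{eq:A} holds. Let $H=\lceil32M^2\ln r\rceil$. We
have $r\ge(33M^2\ln r)^{43}\ge H^{43}$. Indeed, at $r=M^{400}$ this follows
from $13200\ln M\le M^{7.3}$ for $M\ge4$, and $r/(\ln r)^{43}$ increases beyond
that point.

We will find extractors that satisfy \eqref{eq:rows} and for which the matrix
$\Theta(i,j)=A(\varphi_1^{-1}(i),\varphi_2^{-1}(j))$ is within $12M$, in
$\|\cdot\|_1$, of a matrix with equal columns. By \eqref{eq:rows}, the latter
matrix is then within $14M$ of the constant matrix $r$. Therefore
\[
d(X\mid\varphi)=\frac1{2rM}\sum_{i,j}|\Theta(i,j)-r|\le\frac{13}r.
\]
Call an entry of $A$ \emph{heavy} if it exceeds $H^{-2}$.

1) \emph{At most $r$ entries are heavy.} Let $B$ be the set of rows containing
a heavy entry. Prescribe $\varphi_1=1$ on $B$, and apply
Corollary~\ref{co:extend} with $\eta=1$. For every $x'$,
\[
v(x')=A(B,x')e_1+A(B^\co,x')q+\xi(x'),\qquad\|\xi(x')\|_1\le1.
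\]
Take $\varphi_2$ from Proposition~\ref{pr:two}, with $u=\xi$ and
$g(x')=(A(B,x'),A(B^\co,x'))$. Since $\|g(x')\|_1\le M_1$, we get
$\sum_j\|\Delta_jv\|_1\le8M$, as required.

2) \emph{More than $r$ entries are heavy.} Put $n=MH^3\le H^4$ and
$n'=n(Mn)^3\le H^{19}$. A row or column has at most $H^3$ heavy entries. We can
thus greedily choose $p\ge r/(2H^3)\ge M(n')^2$ heavy entries in distinct rows
and distinct columns. Among them there are $n'$ entries $(x_k,x_k')$ such that
\begin{equation}\label{eq:cross}
\sum_{k\ne l}A(x_l,x_k')\le1,
\end{equation}
because for a uniformly random choice the mean of this sum is at most
$pM_2(n'/p)^2\le1$. Let
\[
B=\{x:A(x,x_k')>(nH)^{-2}\text{ for some }k\in[n']\}.
\]
This set contains every $x_k$, and $|B|\le n'M_1(nH)^2\le H^{30}\le r$. The
triples
\[
\big(A(x_k,x_k'),\ A(B\setminus\{x_k\},x_k'),\ A(B^\co,x_k')\big)
\]
lie in $[0,M)^3$, so $n$ of them lie in one cube of side $1/n$. Renumber so that
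their indices form $[n]$, and let $(a,b,b')$ be the first triple. Note that
$H^{-2}<a\le1$. We \emph{reserve} the symbols $x_1',\dots,x_n'$.

Prescribe $\varphi_1$ on $x_1,\dots,x_n$ so that each value is taken $M_2H^3$
times, and prescribe $\varphi_1=1$ on the rest of $B$. Apply
Corollary~\ref{co:extend} with $\eta=1/n$. Then \eqref{eq:shape} holds for each
reserved symbol, and
\begin{equation}\label{eq:ideal}
\sum_{k=1}^n\big\|v(x_k')-(ae_{\varphi_1(x_k)}+be_1+b'q)\big\|_1\le3+2+1=6.
\end{equation}
The three contributions come from the size of the cube, from \eqref{eq:cross},
and from $\xi$.

Define $\varphi_2$ on the unreserved symbols by Proposition~\ref{pr:two}, with
$u=v$ and $g=(\|v\|_1,0)$. Let $\Xi$ be the matrix with columns $\Delta_jv$,
computed on these symbols only. Its row sums vanish, and
\[
\|\Xi\|_1\le4M^2,\qquad\sum_j\Big|\sum_i\Xi_{ij}\Big|\le4M.
\]
For $i,j\ge2$, let $\zeta_{ij}$ be an integer nearest to $-\Xi_{ij}/a$. Complete
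$\zeta$ to the integer matrix whose row and column sums all vanish. Each of its
entries has absolute value at most $4M^2H^2+M\le H^3$. In $\Xi+a\zeta$, the
entries with $i,j\ge2$ have total absolute value at most $M/2$. By the column
sums, those with $i=1$ and $j\ge2$ have total absolute value at most $M/2+4M$.
By the row sums, the first column has total absolute value at most $5M$. Hence
\[
\|\Xi+a\zeta\|_1\le10M.
\]

Finally, of the $M_2H^3$ reserved symbols $x_k'$ with $\varphi_1(x_k)=i$, send
exactly $H^3+\zeta_{ij}$ to the output $j$. These numbers are nonnegative and
have the correct sum. Every output receives $M_1H^3$ reserved symbols, so the
vector $be_1+b'q$ contributes equally to all columns. By \eqref{eq:ideal},
$\Theta$ is the sum of a matrix with equal columns, the matrix $\Xi+a\zeta$, and
a matrix of norm at most $6$. Since $10M+6\le12M$, the proof is complete.
\end{IEEEproof}

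\begin{remark}
Consider two sources with $k$ output bits each, for large $k$. If
$\epsilon\le2^{-33}$ and $\epsilon$ is at least a suitable constant times
$\sqrt k\,2^{-k/2}$, the worst-case margin is $2\log(1/\epsilon)+O(1)$, with or
without side information. In particular, the exponent $1/2$ in
\cite[Theorem III.2]{yhz} cannot be raised even when $X_0$ is constant. If
$\epsilon\le2^{-800k}$, the margin $\log(1/\epsilon)+4$ suffices without side
information, while one bit of side information forces at least
$\log(1/\epsilon)+\frac12k-\frac12\log k-O(1)$.

When $m$ and $N$ are bounded and $K\ge2$, the bounds of Theorem~\ref{th:main}
agree up to constant factors, whatever $K$ and $M_m$ are. In general they
differ by a factor at most $C_m(\ln(er))^{m/2}$.
\end{remark}

\section{The Proofs of Results in Section~\ref{sec:balancing}}\label{sec:proofs}

\begin{IEEEproof}[Proof of Corollary~\ref{co:cap}]
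Put $\mu_\ell=a_\ell(\cX)/|\cY|\le1$ and
$Z_{\ell y}=a_\ell(\varphi^{-1}(y))=\mu_\ell+\Delta_ya_\ell$. Apply
Theorem~\ref{th:round} to the tests $(a_\ell,y,c_\ell e^{\mu_\ell/8})$ for all
$\ell$ and $y$. Since $\|a_\ell\|_2^2/|\cY|\le\mu_\ell$,
\[
\expect\sum_{\ell,y}c_\ell(e^{Z_{\ell y}/8}-1)
\le|\cY|\sum_\ell c_\ell(e^{\mu_\ell/4}-1)\le0.3\sum_\ell c_\ell a_\ell(\cX).
\]
By Proposition~\ref{pr:both}, for some outcome the sum on the left is at most
twice this bound and $\sum_y\|\Delta_yv\|_2^2\le4n|\cY|$. The first claim
follows by the Cauchy--Schwarz inequality. The second follows from
$(Z-\lambda)^+\le8e^{-\lambda/8}(e^{Z/8}-1)$ for $Z\ge0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{co:extend}]
Let $B_i$ be the part of $B$ with prescribed value $i$. Since
$A(B,\cX_2)\le rM_2<rM$, the numbers
\[
q_i=\frac{rM_2-A(B_i,\cX_2)}{A(B^\co,\cX_2)}
\]
form a probability vector. Apply Theorem~\ref{th:round} on $B^\co$ with this $q$
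and the scalar function $f(x)=A(x,\cX_2)/M_2$ in place of $v$. Put
$\tau=H/(\eta\sqrt{M_1})$. Use the tests $(\pm\tau A(\cdot,x'),i,1)$ for all
$i\in[M_1]$ and all $x'$ that satisfy the hypothesis of \eqref{eq:shape} and
have $A(B^\co,x')>\eta/2$. Each test function has squared norm at most
$\tau^2(\eta/H)^2M_1=1$, and there are at most $4M_1rM/\eta\le r^3$ tests.

By Proposition~\ref{pr:both}, for some outcome $\sum_i(\Delta_if)^2\le4M_1$ and
the sum of the exponentials is at most $2e^{1/8}r^3\le r^4$. The left side of
\eqref{eq:rows} is then $M_2\sum_i|\Delta_if|\le2M$. The coordinates of
$\xi(x')$ are $\Delta_iA(\cdot,x')$. For a tested $x'$, each has absolute value
at most $32\ln r/\tau\le\eta/M_1$. If $A(B^\co,x')\le\eta/2$, then
$\|\xi(x')\|_1\le\eta$ holds for every extension.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{pr:two}]
Take a vertex $w$ of $\cW((u,g))$. It has at most $(n+2)|\cY|\le2n|\cY|$
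fractional rows. The matrices of $\cW(g)$ that agree with $w$ on its other rows
form a nonempty face of $\cW(g)$. Take a vertex $w'$ of this face, and round its
at most $2|\cY|$ fractional rows arbitrarily to obtain $\varphi$. The matrix of
$\varphi$ differs from $w'$ in at most $2|\cY|$ rows and from $w$ in at most
$2n|\cY|$ rows. Two probability vectors differ by at most $2$ in $\|\cdot\|_1$,
which gives both bounds.
\end{IEEEproof}

\section{Facts Used by Sections~\ref{sec:main} and \ref{sec:proofs}}

\begin{proposition}\label{pr:both}
If $U_1,U_2\ge0$ are random variables with $\expect U_k\le u_k$, then some
outcome satisfies both $U_1\le2u_1$ and $U_2\le2u_2$.
\end{proposition}

\begin{IEEEproof}
A variable with $u_k=0$ vanishes almost surely. The sum of $U_k/u_k$ over the
remaining indices has mean at most $2$.
\end{IEEEproof}

\begin{proposition}\label{pr:signs}
Let $V_1,\dots,V_n$ be independent. Suppose that each is a constant plus a
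linear combination of independent uniform signs, with variance at least $\nu^2$,
where $\nu>0$. Then $P\{\sum_i|V_i|<n\nu/68\}\le e^{-n/192}$.
\end{proposition}

\begin{IEEEproof}
Write $V_i=c+S$ with $\expect S=0$. Since $\expect S^4\le3(\expect S^2)^2$, the
Paley--Zygmund inequality gives $P\{|S|\ge\nu/\sqrt2\}\ge1/12$. The variable $S$
is symmetric and $\max\{|c+S|,|c-S|\}\ge|S|$, so
$P\{|V_i|\ge\nu/\sqrt2\}\ge1/24$. By the Chernoff bound, fewer than $n/48$ of
these events occur with probability at most $e^{-n/192}$. Finally,
$48\sqrt2<68$.
\end{IEEEproof}

\section{Conclusion}

For a fixed number of sources and side information with $K\ge2$ values, we have
determined the best remainder in the one-shot direct bound up to powers of
$\log r$. Random binning has the optimal worst-case order until $r$ is about $L$,
and beyond that point the remainder can be lowered to about $\sqrt L/r$ and no
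further. Two questions remain open. One is the exact logarithmic factor. The
other is the order of $D_1(r)$ beyond the same point, which for several sources
we have found only when $m=2$ and $r\ge(M_1M_2)^{400}$, or when $M_{m-1}$ is
bounded.

\end{document}
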